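# When Is Dual Ascent Exact? A Dichotomy for Lagrangean Decompositions and Polynomial Convergence on Matroid Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing on a Lagrangean decomposition can stop below the optimum of the relaxation, even for the linear assignment problem. We determine exactly for which families of factors this failure survives a small perturbation of the costs. It does so if and only if the family contains two local obstructions, a *long edge* and an *acute triangle*. Without acute triangles, all fixed points are optimal. Without long edges, all fixed points are optimal for almost all costs. The latter class includes matroids, delta-matroids, valuated matroids and gross substitutes valuations. For this class we prove that damped min-marginal averaging, run sequentially or fully in parallel, finds the exact optimum of the relaxation in a smoothed polynomial number of iterations.

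## 1 Introduction

Lagrangean decomposition splits a combinatorial problem into tractable factors that must agree on shared variables. Swoboda, Kuske and Savchynskyy [1] showed that message passing, originally developed for conditional random fields [2], can be run on such a decomposition with arbitrary combinatorial factors. They proved that the lower bound never decreases, and that it cannot increase from a *marginally consistent* point. Such points may be suboptimal. This leaves a basic modelling question open: with which factors does the method solve the relaxation?

The known answers mostly concern problems related to minimum cuts. For other factors the outlook seems poor, since the assignment problem already has suboptimal fixed points (Example 4). We show that these fixed points depend on ties in the costs, that the same holds for a much larger class of problems, and that there is no further such class.

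**Related Work.** Fixed points of message passing are optimal for binary pairwise models [3] and for submodular energies [4, 5]. Dlask and Werner [6] give further classes of linear programs solved by coordinate descent. These results hold for all costs, so they cannot cover the decomposition in Example 4. Dlask and Savchynskyy [7] handle the assignment subproblem with an exact solver instead. Min-marginal averaging for general 0/1 programs was developed in [8] and, in damped parallel form, in [9]. Voráček and Werner [10] prove that methods of this type converge to a fixed point, which need not be optimal.

Max-product belief propagation, which is not a dual ascent method, solves assignment [11] and min-cost flow [12] when the optimum is unique. A smoothed analysis is given in [13]. The result closest to ours is by Park and Shin [14]. They prove correctness of belief propagation when each variable lies in at most two factors, an exchange condition holds, and the relaxation has a unique integral optimum. We treat the monotone methods that supply lower bounds, allow fractional optima, and prove a converse.

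Feder [15] identified the special role of delta-matroids in constraint problems with two occurrences per variable. Our probabilistic argument builds on the isolation lemma [16] and its smoothed versions [17, 18]. We also use the convergence rate of averaged nonexpansive iterations [19].

**Contribution.** We prove three results.

(i) A classification of all families of factors whose fixed points are optimal for generic costs (Theorem 1, Section 5).

(ii) For factors without long edges, an iteration bound for finding the exact optimum, in terms of the distance to degenerate costs (Theorem 2, Section 6).

(iii) An isolation theorem for fixed points: under random perturbation this distance is inverse polynomial, although there may be exponentially many degeneracies (Theorem 3, Section 6).

All proofs are in the supplementary material at the end.

**Notation.** For a finite set $S\subseteq\{0,1\}^d$, faces and edges of $S$ mean those of $\operatorname{conv}S$, identified with their vertex sets. The space $\operatorname{dir}S$ is spanned by the differences of points of $S$. The *center* of $S$ equals $1/2$ in each coordinate that varies on $S$, and the constant value in every other coordinate.

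## 2 Decompositions and Their Cells

Let $E$ be a set of $n$ binary variables. A factor $i$ has a scope $E_i\subseteq E$, a non-empty set $X_i\subseteq\{0,1\}^{E_i}$ and a cost function $f_i:X_i\to\mathbb R$. Each variable $e$ lies in exactly two scopes, those of $i(e)$ and $j(e)$. For $c\in\mathbb R^E$ we study the relaxation

$$\mathrm{OPT}(c)=\min_{x\in[0,1]^E}\ \langle c,x\rangle+\sum_i\check f_i(x|_{E_i}),\tag{1}$$

where $\check f_i$ is the convex envelope of $f_i$, equal to $+\infty$ outside $\operatorname{conv}X_i$. We assume throughout that (1) is feasible.

Every integer-relaxed pairwise-separable linear program of [1] has this form. Introduce one variable for each row of each coupling constraint. Let $X_i$ be the image of the factor's configurations under its coupling matrices, and let $f_i$ be the least cost of a preimage.

A variable needed in many places is copied by an equality factor $\{0\dots0,\,1\dots1\}$. A variable needed only once is attached to a *trivial factor*, with $X=\{0,1\}$ and $f=0$.

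**Definition 1 (Cells).** A *cell* of a factor $(X,f)$ is a set of the form $\arg\min_{x\in X}f(x)+\langle\theta,x\rangle$.

- A *long edge* is a cell of two points that differ in at least three coordinates.
- An *acute triangle* is a cell of three points, each of which differs from both others in some coordinate.

Faces of cells are cells, and so are the edges of $X$.

**Example 1 (Cuts).** Equality factors and functions of two variables have no acute triangles. Neither do submodular functions: their cells are lattices, and a lattice with three elements is a chain.

**Example 2 (Matroids).** With $f=0$, the sets without long edges are exactly the delta-matroids [20]. They include the bases and the independent sets of a matroid, cardinality constraints and parity constraints. M$^\natural$-convex set functions also have no long edges, since their cells are generalized matroids [21]. Up to sign, these include valuated matroids and gross substitutes valuations.

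**Example 3 (Multicut).** The triangle factor $\{000,011,101,110,111\}$ of [1] has the acute triangle $\{000,011,101\}$. An equality factor that shares a graph edge among three or more triangles is a long edge.

## 3 Dual Problem and Min-Marginals

A *reparametrization* of $c$ is a family $\theta_i\in\mathbb R^{E_i}$ of the form

$$\theta_{i(e)}(e)=c_e/2+\phi_e,\qquad\theta_{j(e)}(e)=c_e/2-\phi_e .$$

It gives the lower bound

$$D(\theta)=\sum_i\min_{x\in X_i}\big(f_i(x)+\langle\theta_i,x\rangle\big).$$

Let $C_i(\theta)$ be the cell of minimizers of factor $i$. The *excess* of $x\in X_i$ is its reparametrized cost minus the minimum. By linear programming duality $\max_\theta D(\theta)=\mathrm{OPT}(c)$, and

$$x\text{ and }\theta\text{ are both optimal}\iff x|_{E_i}\in\operatorname{conv}C_i(\theta)\text{ for all }i.\tag{2}$$

The *min-marginal* $m_i(e)$ is the least excess with $x_e=1$ minus the least excess with $x_e=0$. When running the algorithm we assume that no coordinate is constant on any $X_i$, so that min-marginals are finite. This is achieved by repeatedly substituting forced values, which creates no new cells.

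## 4 Message Passing Algorithm

Fix a step $\alpha\in(0,1]$ and an ordered partition of $E$ into blocks, and start from $\phi=0$.

> **Algorithm 1: One iteration of min-marginal averaging.**
> For each block in order, update all its variables simultaneously:
> $$\phi_e\leftarrow\phi_e-\tfrac\alpha2\big(m_{i(e)}(e)-m_{j(e)}(e)\big).$$

With singleton blocks and $\alpha=1$, each variable receives the messages of its factors and returns equal shares. This is the update rule used for multicut in [1]. A step $\alpha<1$ damps the messages.

For general factors only singleton blocks are guaranteed to be monotone. Without long edges, a factor can send half of *all* its min-marginals as one admissible message in the sense of [1]. This gives the following.

**Proposition 1.** *If no factor has a long edge, Algorithm 1 never decreases $D$, for any partition into blocks.*

### 4.1 Obtaining a Primal Solution

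Define the *disagreement* $\varepsilon=\max_e|m_{i(e)}(e)-m_{j(e)}(e)|$. Let $h\ge\varepsilon$ be the smallest number such that, for every variable, the two absolute min-marginals are both at most $h$ or both larger than $h$. Each variable excludes a half-open interval of length at most $\varepsilon$, so $h\le(n+1)\varepsilon$.

Set $\hat x_e=1/2$ if both are at most $h$. Otherwise the two min-marginals have the same sign, and we set $\hat x_e=0$ if they are positive and $\hat x_e=1$ if they are negative.

## 5 Fixed Points

**Definition 2 (Consistency).** A reparametrization $\theta$ is *consistent* if there are non-empty faces $S_i$ of $C_i(\theta)$ such that every variable takes the same set of values on $S_{i(e)}$ and on $S_{j(e)}$. The family $S=(S_i)$ is a *certificate*. Variables that take both values are *tied*. The centers of the $S_i$ combine into a vector in $\{0,\frac12,1\}^E$, the *pattern* of $S$.

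This is marginal consistency [1], with each variable treated as a separate coupling. Requiring faces loses nothing, since a subset of $C_i(\theta)$ can be enlarged to the face defined by its constant coordinates. Marginal consistency for vector couplings implies consistency, and so does zero disagreement. By Theorem 2 of [1], no choice of parameters in that framework improves the bound at a consistent point.

**Example 4 (Assignment).** Consider the $5\times5$ assignment problem with one factor for each row and each column. Put cost $0$ on $\{1,2,3\}\times\{1,2\}$ and on $\{4,5\}\times\{3,4,5\}$, and cost $1$ elsewhere. Then $\phi=0$ is consistent and $D=0$, while $\mathrm{OPT}=1$.

For a certificate $S$ put

$$V(S)=\{v\in\mathbb R^E:\ v|_{E_i}\in\operatorname{dir}S_i\text{ for all }i\}.$$

We call $c$ *degenerate* if some reparametrization of $c$ has a certificate with $V(S)\ne0$.

**Proposition 2.** *The degenerate costs lie in a finite union of hyperplanes. For all other costs, (1) has a unique optimum.*

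Given a family $\Gamma$ of factors, a *$\Gamma$-instance* is any instance built from copies of members of $\Gamma$ and trivial factors.

**Theorem 1 (Dichotomy).** *Let $\Gamma$ be any family of factors.*

*(a) If $\Gamma$ has no acute triangle, every consistent reparametrization of every $\Gamma$-instance is optimal.*

*(b) If $\Gamma$ has no long edge, the same holds for every non-degenerate $c$. The pattern of every certificate is then the unique optimum of (1).*

*(c) If $\Gamma$ has both, there are a feasible $\Gamma$-instance and a non-empty open set of costs, each of which has a consistent suboptimal reparametrization. Moreover, some periodic sequence of undamped single-variable updates, covering all variables, has a suboptimal limit bound from every starting point $(\theta_i)$ in a non-empty open set.*

Thus all fixed points are optimal for almost all costs, on all $\Gamma$-instances, if and only if $\Gamma$ lacks one of the two obstructions.

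## 6 Running Time

Let $\delta(c)$ be the $\ell_\infty$-distance from $c$ to the degenerate costs. Our first step turns an approximate fixed point into an exact one for nearby costs. It holds for arbitrary factors.

**Lemma 1.** *Let $\theta$ be a reparametrization of $c$ with disagreement $\varepsilon$. Then $\hat x$ is the pattern of a consistent reparametrization $\theta'$ of some $c'$, where $\|\theta'_i-\theta_i\|_\infty\le2n^2\varepsilon$ for all $i$ and hence $\|c'-c\|_\infty\le4n^2\varepsilon$.*

**Theorem 2.** *Suppose that no factor has a long edge, $|f_i|\le1$, $\|c\|_\infty\le1$ and $\delta(c)>0$. Let $0<\alpha<1$ and choose any blocks. After any number*

$$t>\frac{2^{16}\,n^6}{\alpha(1-\alpha)\,\delta(c)^2}$$

*of iterations, $\hat x$ is the optimum of (1) and $\mathrm{OPT}-D\le512\,n^4/\sqrt{\alpha(1-\alpha)t}$. If the optimum is integral, then $D=\mathrm{OPT}$ exactly.*

*For $\alpha=1$ with singleton blocks, $D$ still converges to $\mathrm{OPT}$.*

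It remains to bound $\delta(c)$. A union bound over the hyperplanes of Proposition 2 fails, because there can be exponentially many. The usual isolation lemma does not apply either, because ties at a suboptimal fixed point need not be ties between optimal solutions. We show instead that a $k$-dimensional tie is a tie between optima of one of only $n^{O(k)}$ shifted problems.

**Theorem 3 (Isolation of Fixed Points).** *Suppose that no factor has a long edge. Let the $c_e$ be independent, with densities at most $\Phi$. There is an absolute constant $K$ such that for all $\delta>0$,*

$$\Pr[\delta(c)<\delta]\le K\,n^{10}\,\Phi\,\delta .$$

**Corollary 1.** *Suppose that no factor has a long edge, and fix $\alpha\in(0,1)$.*

*(i) Let $|f_i|\le1$, and let the $c_e\in[-1,1]$ be independent with densities at most $\Phi$. With probability at least $1-p$, Algorithm 1 returns the optimum of (1) after $O(n^{26}\Phi^2/p^2)$ iterations.*

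*(ii) Let $f_i$ and $c$ take arbitrary integer values of magnitude at most $W$. Add independent uniform noise from $[0,1/(2n)]$ to each $c_e$. With probability at least $1-p$, Algorithm 1 returns an optimum of the unperturbed relaxation after $\mathrm{poly}(n,W,1/p)$ iterations.*

The relaxation is exact for weighted matroid intersection [22] and for the sum of two M$^\natural$-convex functions [21], which covers welfare maximization with gross substitutes. For these problems the algorithm returns an optimal integer solution, and it accesses the factors only through min-marginals.

**Limitations.** We assume exact arithmetic and have not optimized the exponents. The polynomial bound requires damping, and we leave it open for $\alpha=1$. Theorem 1 classifies factor types under arbitrary wiring, so a restricted class of factor graphs may behave better than case (c) suggests.

## 7 Supplementary Material

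### Proof of Proposition 1

Fix a factor, a minimizer $x^*$ and a configuration $x$. The tangent cone of the epigraph of $\check f_i$ at $x^*$ is generated by the vertical ray and the bounded edges, and these edges project to two-point cells $\{x^*,x^*+r_l\}$. Hence $x-x^*=\sum_l\lambda_lr_l$ with $\lambda_l\ge0$ and

$$\operatorname{excess}(x)\ge\sum_l\lambda_l\operatorname{excess}(x^*+r_l).$$

Each $r_l$ flips at most two variables, so its excess is at least half the sum of their absolute min-marginals. The $r_l$ cannot cancel, because $x^*$ is a vertex of the cube. Therefore

$$\operatorname{excess}(x)\ge\tfrac12\sum_{e:\,x_e\ne x^*_e}|m_i(e)|.$$

So $x^*$ remains a minimizer when $\frac\alpha2m_i(e)$ is subtracted from $\theta_i(e)$ for all $e$ in a block. The minimum then changes by $-\frac\alpha2\sum_e\min(m_i(e),0)$. Adding the same amounts to the neighbouring factors changes their minima in total by at least $\frac\alpha2\sum_e\min(m_i(e),0)$. Perform all subtractions first, then all additions, and sum over the factors. ∎

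### Proof of Proposition 2

Let $S$ be a certificate for $\theta$. Since $f_i+\theta_i$ is constant on $S_i$, the restriction of $\theta_i$ to $\operatorname{dir}S_i$ is determined by $S_i$. For $v\in V(S)$, the number $\langle c,v\rangle=\sum_i\langle\theta_i,v|_{E_i}\rangle$ thus depends only on $S$ and $v$. There are finitely many families $S$, which proves the first claim.

Let $x$ and $\theta$ be optimal. By (2), there is a smallest face $S_i$ of $C_i(\theta)$ whose hull contains $x|_{E_i}$. A variable varies on $S_i$ exactly when $0<x_e<1$, and otherwise equals $x_e$. So $S$ is a certificate. If $x$ is the midpoint of two distinct optima, their difference lies in $V(S)$, and $c$ is degenerate. ∎

### Proof of Theorem 1

We begin with two lemmas on 0/1 polytopes.

**Lemma 2.** *If no face of a 0/1 set is an acute triangle, its convex hull contains its center.*

*Proof.* Otherwise let $F$ be a minimal face of the hull that misses its own center. Points and segments contain their centers, so $\dim F\ge2$. Delete the coordinates constant on $F$ and recode $0,1$ as $-1,1$. The center of $F$ is now $0\notin F$.

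Each facet $G$ of $F$ contains its center $z_G\in\{-1,0,1\}^d$, so $z_G\neq0$. If $z_G(s)\ne0$, then $G=F\cap\{x_s=z_G(s)\}$, because the right side is a proper face containing $G$. Distinct facets therefore never share a non-zero entry, and $\langle z_G,z_{G'}\rangle\le0$.

The $z_G$ are linearly independent. Indeed, a dependence gives $u=\sum a_Gz_G=\sum b_Gz_G$ with non-negative coefficients on disjoint sets of facets. Then $\langle u,u\rangle\le0$, so $u=0$. Since all $z_G$ lie in the convex set $F\not\ni0$, all coefficients vanish.

Thus $F$ has at most $\dim F+1$ facets and is a simplex. Each vertex differs from all other vertices in some coordinate, namely one that is constant on the opposite facet. Any three vertices therefore form a face that is an acute triangle, a contradiction. ∎

Now suppose that there are no long edges, and let $S$ be a certificate. Within each factor, join two tied variables if some edge of $S_i$ flips both. Call the connected classes *components*. Each tied variable lies in one component of each of its two factors. Let $d_Q$ be the dimension of the projection of $S_i$ to a component $Q$.

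**Lemma 3.** *The polytope $\operatorname{conv}S_i$ is the product of its projections to the components, with the untied coordinates fixed. Moreover $d_Q\ge\max(1,|Q|-1)$, and*

$$\dim V(S)\ \ge\ \sum_Q\big(d_Q-|Q|/2\big),\tag{3}$$

*where the sum runs over the components of all factors.*

*Proof.* Every edge direction is supported in one component. A vertex minimizes a linear function exactly when no incident edge improves it. It therefore minimizes the function exactly when it minimizes the part belonging to each component. The support function is thus additive over components, which gives the product structure.

Every tied variable is flipped by some edge, so $d_Q\ge1$. The edge directions along a spanning tree of $Q$ are independent, so $d_Q\ge|Q|-1$. Finally, $V(S)$ is obtained from $\bigoplus_i\operatorname{dir}S_i$ by imposing one equation per tied variable, and there are $\sum_Q|Q|/2$ tied variables. ∎

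**Part (a).** By Lemma 2, the pattern of a certificate restricts to a point of $\operatorname{conv}S_i$ for every $i$. Apply (2).

**Part (b).** All terms in (3) are non-negative, and $V(S)=0$. Hence every component has $|Q|=2$ and $d_Q=1$. Each $\operatorname{conv}S_i$ is then a product of segments and contains its center. By (2), both $\theta$ and the pattern are optimal. Uniqueness follows from Proposition 2.

**Part (c).** Let $L$ be a long edge of one member of $\Gamma$, and $\Delta$ an acute triangle of a member $g$. Let $\lambda_1,\lambda_2,\lambda_3$ be barycentric coordinates on $\Delta$. Every coordinate that varies on $\Delta$ equals some $\lambda_k$ or $1-\lambda_k$, and each $k$ occurs.

Choose one such coordinate for each $k$. Two of them have the same polarity. After renumbering, and exchanging the roles of $0$ and $1$ everywhere if necessary, these two are $\lambda_1$ and $\lambda_2$. We build the instance together with a selected cell $S_i$ in each factor.

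- A *negation* is a copy of $g$ with terminals $s=\lambda_1$ and $t=\lambda_2$. Its selected cell is the edge $\lambda_3=0$, on which $s+t=1$. The hull of the full factor allows all $s,t\ge0$ with $s+t\le1$.
- An *anchor* consists of a negation and a factor with selected cell $L$. Among three coordinates that vary on $L$, two are equal on $L$. Connect these two to the terminals of the negation, and call the third the output. The hulls of the selected cells force the output to be $1/2$.
- The *main factor* is a copy of $g$ with selected cell $\Delta$. Connect each coordinate that varies on $\Delta$ to the output of its own anchor, through a path of two negations.

Attach a trivial factor to every remaining coordinate, and select in it the values that this coordinate takes on the neighbouring selected cell.

The instance is feasible. Put the anchors at their centers, the middle variable of each path at $0$, and the main factor at a vertex of $\Delta$.

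Any $\theta$ with $C_i(\theta)=S_i$ for all $i$ is consistent. It is not optimal, because a point satisfying (2) would have $\lambda_1=\lambda_2=\lambda_3=1/2$ in the main factor.

A vector in $V(S)$ vanishes on the anchors, hence along the paths, hence everywhere. So $V(S)=0$. The vectors $\theta_i$ with cell exactly $S_i$ form a non-empty, relatively open subset of a translate of $(\operatorname{dir}S_i)^\perp$. These spaces sum to $V(S)^\perp=\mathbb R^E$. The resulting costs $c=\sum_i\theta_i$ therefore form an open set. This proves the first claim.

For the second claim, fix one such $\theta^\circ$. Consider first the *restricted system*, in which each $X_i$ is replaced by $S_i$ and only tied variables are kept. Every factor except the main one is then a segment, whose min-marginals are $\pm s_i$ for a single number $s_i$. Let $\sigma=\max_i|s_i|$, and let $w$ be the largest excess in $\Delta$.

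An undamped update between two segments averages their signed values, and so acts on $(s_i)$ as an orthogonal projection. Because of the anchors, only $0$ is fixed by all these projections. Sufficiently many sweeps over these variables therefore shrink $\sigma$ by any prescribed factor $\eta$. Let one period update each variable of the main factor once, with such sweeps before and after each of these updates.

Suppose the sweeps set $\sigma$ to zero exactly. Then each update at the main factor would halve one min-marginal, keep the minimizer and increase no excess. Each of the other two vertices is singled out by a coordinate, so a period would at least halve $w$. The actual updates are Lipschitz and positively homogeneous. For small $\eta$, a period therefore multiplies $\sigma+w$ by at most $3/4$. The total movement of $\theta$ over the whole run is thus at most a constant times the initial $\sigma+w$.

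In the full system, define the *margin* as the least excess of a configuration outside its selected cell. It is positive at $\theta^\circ$. While it exceeds $\sigma+w$, tied variables are updated exactly as in the restricted system. An update of an untied variable averages two min-marginals of equal sign, each at least the margin in absolute value. It does not reduce the margin, and it changes neither $D$ nor the restricted system.

So for starting points close to $\theta^\circ$, the margin stays above $\sigma+w$ and $D$ stays arbitrarily close to $D(\theta^\circ)$ for all time. Since $\mathrm{OPT}$ is continuous in $c$, the limit bound is suboptimal. ∎

### Proof of Lemma 1

Let $U=\{e:\hat x_e=1/2\}$. Fix a factor $i$ and a minimizer $x^*$. Let $X'$ consist of the configurations that agree with $\hat x$ on $E_i\setminus U$. Every configuration outside $X'$ has excess larger than $h$. Hence $X'$ contains $x^*$. For each $e\in U\cap E_i$, it also contains a configuration of excess at most $h$ that differs from $x^*$ at $e$.

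Process the variables $e\in U\cap E_i$ in turn. Change $\theta_i(e)$ so as to make deviating from $x^*$ at $e$ cheaper, until some configuration in $X'$ that deviates at $e$ ties with $x^*$. Each change is at most $h$. On $X'$, costs relative to $x^*$ only decrease and stay non-negative, so earlier ties persist.

Finally, make deviating at each $e\in E_i\setminus U$ more expensive by $nh$. Configurations outside $X'$ had lost at most $nh$, so they are strictly worse than $x^*$. The new cell has center $\hat x|_{E_i}$, and no entry has changed by more than $nh\le2n^2\varepsilon$. Doing this in every factor gives $\theta'$. ∎

### Proof of Theorem 2

Define the threshold $\tau_i(e)=\theta_i(e)-m_i(e)$. It does not depend on $\theta_i(e)$. Both lemmas below use the assumptions of the theorem.

**Lemma 4.** *Each $\tau_i(e)$ is 1-Lipschitz in $\phi$ for the $\ell_\infty$-norm, and $|\tau_i(e)|\le\|\phi\|_\infty+5/2$.*

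*Proof.* If $\theta_i(e)$ is replaced by $\tau_i(e)$, then $e$ varies on the cell of minimizers. Some edge $\{x,x'\}$ of this cell has $x_e=0$ and $x'_e=1$. It flips at most one other variable $e'$. So $\tau_i(e)$ equals $f_i(x)-f_i(x')$ or $f_i(x)-f_i(x')\pm\theta_i(e')$, which gives the bound. The threshold is thus a continuous selection from finitely many 1-Lipschitz affine functions, and is itself 1-Lipschitz. ∎

**Lemma 5.** *There is a $\phi^*$ with zero disagreement and $\|\phi^*\|_\infty\le B:=7(n+1)$.*

*Proof.* For $\beta>0$, maximize

$$-\sum_i\log\sum_{x\in X_i}\exp\big(-\beta(f_i(x)+\langle\theta_i,x\rangle)\big)\ -\ 2\exp(-\beta B)\sum_e\cosh(\beta\phi_e).$$

The first term is at most $\beta\,\mathrm{OPT}$, so a maximizer $\phi$ exists. Let $P_i(e)$ be the probability of $x_e=1$ under the Gibbs distribution of factor $i$. Stationarity gives

$$w_e:=P_{i(e)}(e)-P_{j(e)}(e)=2\exp(-\beta B)\sinh(\beta\phi_e).\tag{4}$$

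*Step 1: bounding $\phi$.* Some interval $(a,a+7)\subseteq(0,B)$ contains none of the $n$ numbers $|\phi_e|$. Put $d_e=\operatorname{sign}\phi_e$ if $|\phi_e|\ge a+7$, and $d_e=0$ otherwise. Let $d_i(e)=d_e$ for $i=i(e)$ and $d_i(e)=-d_e$ for $i=j(e)$. By (4),

$$\sum_{e:\,d_e\ne0}|w_e|=\sum_i\mathbb E\langle d_i,x\rangle .$$

Evaluating at a feasible point of (1) shows that $\sum_i\min_{X_i}\langle d_i,\cdot\rangle\le0$.

Suppose $x\in X_i$ does not minimize $\langle d_i,\cdot\rangle$. Then some edge of $X_i$ at $x$ has a direction $r$ with $\langle d_i,r\rangle<0$. Since $r$ flips at most two variables, it lowers the $\phi$-part of the cost by at least $(a+7)-a=7$. It raises the rest by at most $3$. So $x$ has Gibbs probability at most $\exp(-4\beta)$.

It follows that $|w_e|=O(\exp(-4\beta))$ whenever $d_e\ne0$, with a constant independent of $\beta$. By (4), these variables satisfy $|\phi_e|\le B-4+o(1)$ as $\beta\to\infty$. The others satisfy $|\phi_e|\le a\le B-7$. Along a subsequence, $\phi$ converges to some $\phi^*$ with $\|\phi^*\|_\infty\le B-4$.

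*Step 2: agreement at $\phi^*$.* Fix $e$ and write $i=i(e)$, $j=j(e)$. By symmetry assume $\phi^*_e\ge0$. Put $R=B-\phi_e^*\ge4$. By Lemma 4, at $\phi^*$ we have

$$m_j(e)\le R-1,\qquad-m_i(e)\le R-1 .$$

For both factors, $\beta^{-1}\log\frac{P(e)}{1-P(e)}$ tends to $-m(e)$. Hence $P_j(e)$ and $1-P_i(e)$ are at least $\exp(-\beta(R-1+o(1)))$. By (4), $|w_e|\le\exp(-\beta(R-o(1)))$, which is negligible compared with both.

Therefore $P_i(e)/P_j(e)\to1$ and $(1-P_j(e))/(1-P_i(e))\to1$. The two log-odds differ by $o(1)$, so $m_i(e)=m_j(e)$. ∎

We use the following result of [19], due to Baillon and Bruck for constant steps. *Let $H$ be a nonexpansive self-map of a bounded convex set $Z$ in a normed space. Let $\phi^0\in Z$ and $\phi^{t+1}=(1-\alpha)\phi^t+\alpha H(\phi^t)$. Then*

$$\|\phi^t-H(\phi^t)\|\le\frac{\operatorname{diam}Z}{\sqrt{\pi\alpha(1-\alpha)t}}.\tag{5}$$

**The damped case.** The update can be written as

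$$\phi_e\leftarrow(1-\alpha)\phi_e+\alpha T_e(\phi),\qquad T_e=\tfrac12\big(\tau_{i(e)}(e)-\tau_{j(e)}(e)\big).$$

By Lemma 4, each block update is nonexpansive in $\ell_\infty$. For an iteration starting at $\phi$, let $H_e(\phi)$ be the value of $T_e$ just before the block of $e$ is updated. Then $H$ is nonexpansive, it fixes $\phi^*$, and one iteration equals $(1-\alpha)\mathrm{id}+\alpha H$.

Take for $Z$ the ball of radius $B$ about $\phi^*$. It contains $0$ and has diameter at most $28n$. We have $|T_e(\phi)-H_e(\phi)|\le\|\phi-H(\phi)\|_\infty$, and the disagreement at $e$ is $2|\phi_e-T_e(\phi)|$. So (5) gives

$$\varepsilon\le4\|\phi^t-H(\phi^t)\|_\infty\le\frac{64\,n}{\sqrt{\alpha(1-\alpha)t}} .$$

For the stated $t$, Lemma 1 yields $c'$ with $\|c'-c\|_\infty\le4n^2\varepsilon<\delta(c)$. By Theorem 1(b), $\hat x$ and $\theta'$ are optimal for $c'$.

The whole segment from $c'$ to $c$ is non-degenerate, so the optimum is unique at each of its points. A unique optimum of (1) is locally constant in $c$. Hence $\hat x$ is also the optimum for $c$. Since $D(\theta')=\mathrm{OPT}(c')$,

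$$\mathrm{OPT}(c)-D(\theta)\le n\cdot4n^2\varepsilon+2n\cdot2n^2\varepsilon=8n^3\varepsilon,$$

which is the claimed bound. If $\hat x$ is integral, it restricts to the unique minimizer of every factor under $\theta$, and (2) gives $D=\mathrm{OPT}$.

**The undamped case.** The iterates are bounded by Lemmas 4 and 5. Let $\bar\theta$ be a limit point. By continuity and monotonicity, $D$ is constant along the run started at $\bar\theta$.

An update with min-marginals of strictly opposite signs increases $D$, so none occurs in this run. If exactly one of the two min-marginals is zero, the update shrinks a cell. In the remaining cases the cells do not change. Eventually an entire iteration leaves all cells unchanged. All signs then agree, so the reparametrization is consistent. By Theorem 1(b), $D(\bar\theta)=\mathrm{OPT}$. ∎

### Proof of Theorem 3

Suppose $\|c-c'\|_\infty<\delta$, and some reparametrization $\theta$ of $c'$ has a certificate $S$ with $k=\dim V(S)\ge1$.

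*Step 1: few variables lie in large components.* Call a component *large* if $d_Q\ge2$. By Lemma 3, a large component satisfies $d_Q-|Q|/2\ge|Q|/6$. By (3), the sizes of all large components sum to at most $6k$. So at most $q:=\min(n,6k)$ variables lie in large components, and $d_Q\le q$ for every component.

*Step 2: a grid point well inside each $S_i$.* In each component, choose edges of the projection whose directions $r_1,\dots,r_{d_Q}$ form a basis. Take a convex combination of their midpoints, with weights that are positive multiples of $1/q$. By the product structure, these combinations define points $y_i\in\operatorname{conv}S_i$. All coordinates of $y_i$ are multiples of $1/(2q)$, and they equal $1/2$ on components that are not large.

Put $\rho=1/(2n^2)$. We claim that

$$y_i+\rho v\in\operatorname{conv}S_i\quad\text{for all }v\in\operatorname{dir}S_i\text{ with }\|v\|_\infty\le1.\tag{6}$$

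Within one component write $v=\sum_lt_lr_l$. Each midpoint has weight at least $1/n$ and can move by $\pm r_l/2$, so it suffices to show $|t_l|\le n$.

If some coordinate occurs in only one $r_l$, then $t_l$ is that entry of $v$ up to sign. Subtracting $t_lr_l$ does not increase $\|v\|_1$, and we remove $r_l$ and repeat. When this stops, every remaining coordinate occurs in at least two vectors. The vectors are independent and have at most two non-zero entries, so they form disjoint cycles. Solving around such a cycle expresses $2t_l$ as a signed sum of the remaining entries. In all cases $|t_l|\le\|v\|_1\le n$, which proves (6).

*Step 3: a shifted problem.* Put $y_e=y_{i(e)}(e)$ and $b_e=y_{j(e)}(e)-y_{i(e)}(e)$. The vector $b$ has at most $q$ non-zero entries. For $x\in\mathbb R^E$, let $x^i(e)=x_e$ if $i=i(e)$ and $x^i(e)=x_e+b_e$ if $i=j(e)$. Define $F_b(x)=\sum_i\check f_i(x^i)$. Then

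$$F_b(x)+\langle c',x\rangle=\sum_i\big(\check f_i(x^i)+\langle\theta_i,x^i\rangle\big)-\sum_e\theta_{j(e)}(e)\,b_e .$$

The last sum does not depend on $x$. By (6), this function is therefore minimized at $y+\rho v$ for every $v\in V(S)$ with $\|v\|_\infty\le1$.

*Step 4: $k$ costs are nearly determined by the others.* In a basis matrix of $V(S)$, choose a set $I$ of $k$ coordinates whose minor has the largest absolute value. By Cramer's rule, for each $a\in I$ there is a $v^a\in V(S)$ with $\|v^a\|_\infty\le1$ whose restriction to $I$ is the unit vector $\mathbf 1_a$. Define

$$G_c(z)=\min\Big\{F_b(x)+\sum_{e\notin I}c_ex_e:\ x|_I=z\Big\},$$

and put $u=y|_I$. Since $y$ and $y+\rho v^a$ are both minimizers in Step 3,

$$c'_a=\frac{G_{c'}(u)-G_{c'}(u+\rho\mathbf 1_a)}{\rho}.$$

The domain of $F_b$ lies in $[0,1]^E$, so $|G_c-G_{c'}|\le n\delta$ wherever these are finite. Hence

$$\Big|c_a-\frac{G_c(u)-G_c(u+\rho\mathbf 1_a)}{\rho}\Big|\le\delta+\frac{2n\delta}{\rho}\le5n^3\delta\qquad\text{for all }a\in I.\tag{7}$$

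*Step 5: the union bound.* For a fixed triple $(b,I,u)$, the quotients in (7) depend only on the costs outside $I$. By independence, (7) has probability at most $(10n^3\Phi\delta)^k$.

For given $k$, the number of possible $b$ is at most $\binom nq(4q+1)^q\le(14n)^{6k}$. The number of pairs $(I,u)$ is at most $\binom nk(2q+1)^k\le(36n)^k$. Therefore

$$\Pr[\delta(c)<\delta]\le\sum_{k\ge1}\gamma^k,\qquad\gamma=360\cdot14^6\,n^{10}\Phi\delta .$$

If $\gamma\le1/2$, the sum is at most $2\gamma$. Otherwise $2\gamma>1$ bounds the probability trivially. ∎

### Proof of Corollary 1

For (i), apply Theorem 3 with $\delta=p/(Kn^{10}\Phi)$, and then Theorem 2.

For (ii), consider a vertex of the epigraph of the objective of (1), lying above a point $x$. This $x$ is the unique optimum for an open set of costs, and hence for a non-degenerate one. By the proofs of Proposition 2 and Theorem 1(b), each $x|_{E_i}$ is the center of a cell that is a product of segments. It is therefore the midpoint of two points of that cell. For integer data, every vertex thus has an objective value in $\frac12\mathbb Z$.

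Almost surely, the noise changes the difference of two objective values by less than $1/2$. So the optimal vertex of the perturbed problem is optimal for the original one. Finally, Algorithm 1 commutes with scaling the data. After dividing by $W+1$, part (i) applies with $\Phi=2n(W+1)$. ∎
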